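\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PM}{{\rm P}_{\rm M}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}

\title{When Does One More Primary User Signal Help the Sphericity Detector? A Large-System Analysis in Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an additional primary user signal makes spectrum sensing with the sphericity detector easier or harder. The receiver has $n$ antennas and $m$ observations, $k$ equal-power Gaussian signals arrive through independent Rayleigh fading, and $n\to\infty$ with $n/m\to c\in(0,1)$ and $k/n\to\beta>1$. We first show that, at a fixed false alarm probability, the fading-averaged miss probability is $e^{-n^2\mathcal E+o(n^2)}$, and we obtain $\mathcal E$ from four scalar equations. We then study the effect of one more signal in two scenarios. 1) If each signal brings its own power (channel variance $1/n$, noise variance $N_0$), the extra signal lowers the miss probability by an exponential factor when $\beta<N_0$, i.e., while the total received power is below the noise floor. It raises the miss probability when $\beta\ge N_0+1$. 2) If the total power is fixed, the extra signal raises the miss probability whenever $\beta\ge\beta^\star=1.4624\ldots$, at every signal-to-noise ratio. Both rules hold for every $c$ and every false alarm probability, and $\beta^\star$ is the smallest constant for which the second one does.
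\end{abstract}

\section{Introduction}

A secondary user (SU) in a cognitive radio network may access a band only after checking that no primary user (PU) occupies it. A missed detection causes interference to the licensed system, so the miss probability is a central performance measure. When the SU has $n$ antennas, knows neither the noise level nor the channel, and faces $k\ge n$ PU signals, the generalized likelihood ratio test is the sphericity test \cite{Mauchly,Ramirez}. This test responds to the spread of the sample eigenvalues and ignores their scale. It is therefore not obvious that more primary activity is easier to detect.

The case $k\ge n$ was analyzed in \cite{Wei} and by Morales-Jimenez, Louie, McKay and Chen \cite{MLMC}. The latter work gives the exact moments of the test statistic for a given channel, and approximates the detection probability through deterministic equivalents of the channel. It also reports, from a plot with $n=8$, that the detection probability falls as $k$ grows \cite[Sec.~V]{MLMC}. This raises the question which we study here. \emph{When does one more PU signal hurt detection, and when does it help?}

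The existing theory does not settle this question. For a fixed covariance matrix, the sphericity test is unbiased \cite{Gleser} and its power is monotone in the ratios of consecutive population eigenvalues \cite{Carter}, but an extra signal can move these ratios either way. Gaussian approximations in high dimensions \cite{Wang,Han,MLMC} describe typical fluctuations, whereas a miss by a large array is a rare event, to which atypical channels contribute. Error exponents are known for eigenvalue-based detection of a single source \cite{Bianchi}, and fading with multiple PUs has been analyzed for the energy detector \cite{Boul}. We are not aware of earlier results on the fading-averaged miss exponent of the sphericity detector, or on its dependence on $k$.

In this paper, we consider equal-power signals in independent and identically distributed (IID) Rayleigh fading. The numbers of antennas, observations and signals grow at the same rate, with more observations and more signals than antennas. We first derive the miss exponent, and show that its derivative gives the effect of a single additional signal. We then obtain two rules which are independent of the sensing time and of the false alarm probability. With fixed power per signal, an extra signal helps while the total signal-to-noise ratio (SNR) is below $0$~dB, and hurts once $k-n$ of the signals suffice to reach $0$~dB. With fixed total power, an extra signal always hurts beyond $1.4624\ldots$ signals per antenna, and this constant is sharp. Thus the trend reported in \cite{MLMC} holds for large loads, but can be reversed in both scenarios.

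The exponent is computed by the Coulomb fluid method, which was applied to the mutual information in \cite{Kaz,ChenMcKay} and to a closely related deformed Laguerre weight in \cite{CHM}. The main work lies in finding the sign of its derivative. For this, we deform the typical channel spectrum into the one which governs misses, along a path on which the classical linear response formula \cite{Johansson,ChenLawrence} can be controlled.

\section{Problem Statement}

The SU collects $m>n$ observations, which form the columns of the $n\times m$ matrix $\bX$. Given the $n\times k$ channel $\bH$, they are IID $\mathcal{CN}(\mathbf 0,\bR)$, where
\begin{align*}
\mathcal H_0:\ \bR=N_0\bI_n,\qquad\qquad \mathcal H_1:\ \bR=\bH\bH^\dagger+N_0\bI_n ,
\end{align*}
and $N_0>0$. The sphericity detector decides $\mathcal H_1$ if
\begin{align*}
W=\frac{\frac1n{\rm Tr}(\bX\bX^\dagger)}{\det(\bX\bX^\dagger)^{1/n}}>\eta_n .
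\end{align*}
As in \cite{MLMC}, $W_0$ and $W_1$ denote this statistic under $\mathcal H_0$ and $\mathcal H_1$. The entries of $\bH$ are IID circular complex Gaussian with zero mean, and we distinguish two scenarios.

1) \textbf{Fixed power per signal}: the entries have variance $1/n$, as in the IID case of \cite[Sec.~IV-C]{MLMC}. This models independent PUs joining the band. The total SNR per antenna is $k/(nN_0)$.

2) \textbf{Fixed total power}: the entries have variance $1/k$. This models a transmitter which divides its power among $k$ streams. The total SNR per antenna is $1/N_0$.

\subsection{False Alarm and Miss Probability}

The false alarm probability ${\rm Pr}(W_0>\eta_n)$ does not involve $k$, so the same threshold is used for all $k$. We study
\begin{align*}
\PM(k)={\rm Pr}(W_1\le\eta_n),
\end{align*}
where the probability is over both the observations and the channel. All asymptotic statements refer to fixed $N_0$ and
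\begin{align}\label{regime}
n\to\infty,\qquad \frac nm\to c\in(0,1),\qquad \frac kn\to\beta>1,\qquad \eta_n\to\eta .
\end{align}
To treat both scenarios together, we set $\mu=1/c$ and
\begin{align*}
(s,\kappa)=(N_0,0)\ \text{ in Scenario 1},\qquad (s,\kappa)=(\beta N_0,1/\beta)\ \text{ in Scenario 2}.
\end{align*}
Let $\nu_0$ be the Mar\v{c}enko--Pastur law on $[(\sqrt\beta-1)^2,(\sqrt\beta+1)^2]$. It has mean $\beta$ and satisfies $\int\ln x\dd\nu_0=L(\beta)$, where
\begin{align*}
L(u)=\int_{u-1}^u\ln v\dd v=u\ln u-(u-1)\ln(u-1)-1 .
\end{align*}
The typical values of $W_0$ and $W_1$ are, respectively \cite{MLMC},
\begin{align*}
\eta_0=e(1-c)^{\frac{1-c}{c}}=\mu e^{-L(\mu)},\qquad
\eta_1=\eta_0\,(\beta+s)\exp\Big(-\int\ln(x+s)\dd\nu_0\Big)>\eta_0 .
\end{align*}
We assume throughout that
\begin{align}\label{etarange}
\eta_0\le\eta<\eta_1 .
\end{align}
Since $W_0\to\eta_0$ in probability, every fixed false alarm probability in $(0,1)$ corresponds to $\eta=\eta_0$, and then (\ref{etarange}) holds for all $\beta$. Larger values of $\eta$ correspond to a vanishing false alarm probability.

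\section{Non-Asymptotic Analysis}

\subsection{Exact Negative Moments}

The positive integer moments of $W_1$ are given in \cite[Thm.~1]{MLMC}. Misses are governed by the negative moments, which follow from a standard Wishart integral.

\begin{proposition}\label{prop:mom}
Let $y_1,\ldots,y_n$ be the eigenvalues of $\bR$. For $u>0$,
\begin{align}\label{mom}
{\rm E}\big[W_1^{-nu}\,\big|\,\bH\big]=\frac{n^{nu}}{\Gamma(nu)}\prod_{j=0}^{n-1}\frac{\Gamma(m+u-j)}{\Gamma(m-j)}
\int_0^\infty\prod_{i=1}^n\frac{(\theta y_i)^u}{(1+\theta y_i)^{m+u}}\,\frac{{\rm d}\theta}{\theta}.
\end{align}
\end{proposition}
\begin{proof}
Write $T^{-nu}=\Gamma(nu)^{-1}\int_0^\infty\theta^{nu-1}e^{-\theta T}\dd\theta$ with $T={\rm Tr}(\bX\bX^\dagger)$. By the normalization of the complex Wishart density \cite{James}, the conditional mean of $\det(\bX\bX^\dagger)^ue^{-\theta T}$ is $\det(\bR)^u\det(\bI_n+\theta\bR)^{-m-u}$ times the product of Gamma ratios in (\ref{mom}).
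\end{proof}

\subsection{Dependence on the Number of Signals}

For $k\ge n$, the eigenvalues of $\bH\bH^\dagger$ have the joint density \cite{James}
\begin{align}\label{lue}
\frac1{Z(k)}\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^n x_i^{k-n}e^{-nx_i}
\end{align}
in Scenario 1. In Scenario 2, $e^{-nx_i}$ is replaced by $e^{-kx_i}$. The conditional miss probability depends on $\bH$ only through these eigenvalues, so (\ref{lue}) defines $\PM(k)$ for all real $k\ge n$. In both scenarios the densities form an exponential family in $k$. By H\"older's inequality,
\begin{align}\label{convex}
\ln Z(k)\ \text{ and }\ \ln\big[Z(k)\PM(k)\big]\ \text{ are convex in }k .
\end{align}

\section{Asymptotic Analysis}

\subsection{Equilibrium Measure}

Averaging (\ref{mom}) over (\ref{lue}) leads to the potential $V=V_0+U$ on $(0,\infty)$, where
\begin{align}\label{pot}
V_0(x)=x-(\beta-1)\ln x,\qquad U(x)=B\ln(x+b)-\sigma\ln(x+s),
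\end{align}
with $b>s$, $B\ge0$ and $\sigma\in\mathbb R$. Let
\begin{align*}
\mathcal F(V)=\min_{\nu}\Big\{\int V\dd\nu-\iint\ln|x-x'|\dd\nu(x)\dd\nu(x')\Big\},
\end{align*}
the minimum being over probability measures on $(0,\infty)$. From now on $\nu$ denotes the unique minimizer, which equals $\nu_0$ when $U=0$.

Put $(t_0,t_1,t_2)=(0,s,b)$ and $(w_0,w_1,w_2)=(\beta-1,\sigma,-B)$. For $0<a_-<a_+$, define
\begin{align*}
h=\frac{a_+-a_-}{4},\quad
\alpha(t)=\frac{\sqrt{a_++t}-\sqrt{a_-+t}}{\sqrt{a_++t}+\sqrt{a_-+t}},\quad
\alpha_i=\alpha(t_i),\quad d_i=\frac{w_i\alpha_i}{h(1-\alpha_i^2)},\quad \pi_i=h\alpha_id_i .
\end{align*}
For $t\ge0$, let $M_t$ be the probability measure on $[a_-,a_+]$ with density $\frac{\sqrt{(a_+-x)(x-a_-)}}{2\pi h\alpha(t)(x+t)}$. Finally, let
\begin{align*}
\varphi(\xi)=\frac{-\ln(1-\xi)-\xi}{\xi^2}=\sum_{j\ge0}\frac{\xi^j}{j+2},\qquad 0<\xi<1 .
\end{align*}

\begin{lemma}\label{lem:eq}
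The equations
\begin{align}\label{ends}
d_0+d_1+d_2=1,\qquad \pi_0+\pi_1+\pi_2=1
\end{align}
have a unique solution $0<a_-<a_+$. It is real-analytic in $\beta,s,\sigma,B$ and $\theta=1/(b-s)$, up to and including $\theta=0$. The minimizer is $\nu=\sum_i\pi_iM_{t_i}$, and
\begin{align}\label{F}
\mathcal F(V)=\frac{a_-+a_+}2-\ln h-\frac{h^2}2+\sum_iw_i\Big(h\alpha_i-\ln\frac h{\alpha_i}\Big)+\frac12\sum_{i,j}w_iw_j\ln(1-\alpha_i\alpha_j).
\end{align}
Moreover,
\begin{gather}
\int x\dd M_{t_i}=\frac{a_-+a_+}2-h\alpha_i,\qquad \int\frac{{\rm d}M_{t_i}}{x+t_j}=\frac{\alpha_j}{h(1-\alpha_i\alpha_j)},\label{int1}\\
\int\ln(x+t_j)\dd M_{t_i}=\ln\frac{h(1-\alpha_i\alpha_j)}{\alpha_j}+\alpha_j^2\,\varphi(\alpha_i\alpha_j).\label{int2}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{app:eq}.
\end{proof}

\subsection{Miss Exponent}

\begin{theorem}\label{thm:exp}
Assume (\ref{regime}) and (\ref{etarange}), in either scenario. Take $B=\mu+\sigma$ in (\ref{pot}), and let $z(x)=\frac{x+s}{x+b}$. There is a unique pair $\sigma>0$, $b>s$ such that
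\begin{align}
\sigma&=B\int z\dd\nu,\label{bal}\\
\ln\eta&=\ln B-L(B)+\ln\int z\dd\nu-\int\ln z\dd\nu .\label{saddle}
\end{align}
With this pair, $-n^{-2}\ln\PM(k)\to\mathcal E>0$, where
\begin{align}\label{E}
\mathcal E=\mathcal F(V)-\mathcal F(V_0)-\mu\ln(b-s)+\sigma\ln\frac{\sigma}{e\eta}-\int_\mu^BL(u)\dd u .
\end{align}
Furthermore, with $f(x)=\ln x-\kappa x$ and the derivative taken at fixed $N_0$, $c$ and $\eta$,
\begin{align}\label{Delta}
\frac1n\ln\frac{\PM(k+1)}{\PM(k)}\ \to\ \Delta=-\frac{{\rm d}\mathcal E}{{\rm d}\beta}=\int f\dd\nu-\int f\dd\nu_0 .
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:exp}.
\end{proof}

By (\ref{int1}) and (\ref{int2}), the conditions (\ref{ends}), (\ref{bal}) and (\ref{saddle}) are four elementary equations in $(a_-,a_+,\sigma,b)$. Their solution gives $\mathcal E$ and $\Delta$ explicitly.

\section{Effect of an Additional Signal}

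By (\ref{Delta}), one more signal multiplies the miss probability by $e^{n\Delta+o(n)}$. For large $n$, it therefore helps if $\Delta<0$ and hurts if $\Delta>0$.

\subsection{Fixed Power per Signal}

\begin{theorem}\label{thm:one}
In Scenario 1, for every $N_0>0$, $c\in(0,1)$ and $\eta\in[\eta_0,\eta_1)$,
\begin{align*}
\Delta<0\quad\text{if }1<\beta<N_0,\qquad\qquad \Delta>0\quad\text{if }\beta\ge N_0+1 .
\end{align*}
In particular, if $N_0>1$ and the false alarm probability is fixed, then $\mathcal E$ attains a maximum over $\beta>1$, and every maximizer lies in $[N_0,N_0+1)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:one}.
\end{proof}

For $N_0>1$, the most detectable number of signals thus has a total SNR between $1$ and $1+1/N_0$. For example, with variance $1/n$ and the value $N_0=6$ used in \cite{MLMC}, the exponent increases up to six signals per antenna and decreases from seven on. The normalization matters here. Channel entries of unit variance, which also appear in \cite{MLMC}, amount to replacing $N_0$ by $N_0/n$, and the decreasing regime then starts much earlier.

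\subsection{Fixed Total Power}

The function $\varphi$ increases from $1/2$ to $\infty$, so there is a unique $\beta^\star>1$ with $\varphi(1/\beta^\star)=1$, that is,
\begin{align*}
\beta^\star\ln\frac{\beta^\star}{\beta^\star-1}=1+\frac1{\beta^\star},\qquad \beta^\star=1.4624\ldots
\end{align*}

\begin{theorem}\label{thm:two}
In Scenario 2, the following hold.

(i) If $\beta\ge\beta^\star$, then $\Delta>0$ for every $N_0>0$, $c\in(0,1)$ and $\eta\in[\eta_0,\eta_1)$.

(ii) If $1<\beta<\beta^\star$, then for every sufficiently large $N_0$ there is $c_0>0$ such that $\Delta<0$ for $\eta=\eta_0$ and all $c<c_0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:two} for (i) and Appendix \ref{app:long} for (ii).
\end{proof}

Part (ii) is not suggested by the typical channel. For such a channel, the squared coefficient of variation of the eigenvalues of $\bR$ is $1/(\beta(1+N_0)^2)$, which always decreases with $\beta$. At low SNR, however, a weak channel also makes $\bR$ nearly spherical, and dividing the power among more streams makes weak channels rarer. The theorem identifies the load beyond which this diversity gain can no longer prevail.

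\subsection{Long Sensing Time}

When there are many observations per antenna, $\Delta$ has a closed form.

\begin{proposition}\label{prop:long}
In either scenario, fix $\beta>1$ and $N_0>0$, and take $\eta=\eta_0$. As $c\to0$,
\begin{align*}
\Delta\to\ln x_\star-L(\beta)+\kappa(\beta-x_\star),\qquad
x_\star=\frac{\beta-s+\sqrt{(\beta-s)^2+4s(\beta-1)}}2 .
\end{align*}
\end{proposition}
\begin{proof}
See Appendix \ref{app:long}.
\end{proof}

In Scenario 1, this limit vanishes exactly when $N_0=G(\beta-G)/(G-\beta+1)$, where $G=e^{L(\beta)}$. Since $G=\beta-\frac12-\frac1{24\beta}+O(\beta^{-2})$, the turning point for long sensing times is $\beta=N_0+\frac13+O(1/N_0)$ as $N_0\to\infty$.

\section{Conclusion}

We have derived the miss exponent of the sphericity detector in IID Rayleigh fading with more signals than antennas, and used it to study the effect of one more signal in large systems. With fixed power per signal, the effect can change sign only between $N_0$ and $N_0+1$ signals per antenna. With fixed total power, it is harmful beyond the sharp load $\beta^\star$. At the remaining loads $\beta>1$, the sign can be computed from Theorem \ref{thm:exp}. These results are asymptotic in $n$. Small arrays, unequal powers and loads $\beta\le1$ have not been treated.

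\appendices

\section{Proof of Lemma \ref{lem:eq}}\label{app:eq}

Replacing $\ln(x+b)$ by $\ln(1+\theta(x+s))$ changes $V$ by a constant and makes sense at $\theta=0$. The function
\begin{align}\label{mono}
(x+s)V'(x)=x+s-(\beta-1)\Big(1+\frac sx\Big)-\sigma+B\frac{\theta(x+s)}{1+\theta(x+s)}
\end{align}
has a positive derivative on $(0,\infty)$. For a potential in a positive variable $y$ such that $y\,{\rm d}V/{\rm d}y$ is increasing, the support of the minimizer is an interval \cite[Sec.~IV.1]{Saff}. We apply this with $y=x+s$. Since $V\to\infty$ at $0$ and $V$ grows linearly, the support is a compact interval $[a_-,a_+]\subset(0,\infty)$. Its endpoints satisfy the Mhaskar--Rakhmanov--Saff equations \cite[Sec.~IV.1]{Saff}
\begin{align}\label{mrs}
\langle V'\rangle=0,\qquad\langle xV'\rangle=2 .
\end{align}
Here $x=\frac{a_-+a_+}2+2h\cos\vartheta$, and $\langle\cdot\rangle$ is the average over $\vartheta\in[0,\pi]$. From $x+t=h|1+\alpha(t)e^{i\vartheta}|^2/\alpha(t)$ we get
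\begin{align}
\ln(x+t)&=\ln\frac h{\alpha(t)}-2\sum_{j\ge1}\frac{(-\alpha(t))^j}{j}\cos j\vartheta,\label{four1}\\
\frac1{x+t}&=\frac{\alpha(t)}{h(1-\alpha(t)^2)}\Big(1+2\sum_{j\ge1}(-\alpha(t))^j\cos j\vartheta\Big).\label{four2}
\end{align}
By (\ref{four2}), the equations (\ref{mrs}) and (\ref{ends}) are equivalent.

Conversely, take any solution of (\ref{mrs}) and let
\begin{align*}
Q(x)=\Big\langle\frac{V'(x)-V'(\cdot)}{x-\cdot}\Big\rangle=\sum_i\frac{d_i}{x+t_i}.
\end{align*}
Since $\langle V'\rangle=0$, the product $(x+s)Q(x)$ is an average of divided differences of (\ref{mono}). Hence $Q>0$ on $(0,\infty)$. By the standard one-interval solution \cite{Saff}, $\frac{Q(x)}{2\pi}\sqrt{(a_+-x)(x-a_-)}$ is then the density of a probability measure $\nu$ with
\begin{align}\label{EL}
V(x)-2\int\ln|x-x'|\dd\nu(x')={\rm const}\qquad\text{on }[a_-,a_+].
\end{align}
The left side has derivative $Q(x)\sqrt{(x-a_-)(x-a_+)}$ to the right of the interval, and the negative of this to the left. It is therefore larger outside the interval, so $\nu=\sum_i\pi_iM_{t_i}$ is the minimizer. This also proves that the solution is unique. At a solution, $\partial_{a_\pm}\langle V'\rangle=Q(a_\pm)/2$ and $\partial_{a_\pm}\langle xV'\rangle=a_\pm Q(a_\pm)/2$. The Jacobian is nonzero, and the implicit function theorem gives analyticity.

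For smooth $u=u_0+2\sum_{j\ge1}u_j\cos j\vartheta$, and similarly $v$, put $\mathcal C(u,v)=\sum_{j\ge1}ju_jv_j$. Inserting $\ln|x-x'|=\ln h-\sum_{j\ge1}\frac2j\cos j\vartheta\cos j\vartheta'$ in (\ref{EL}) gives $\int u\dd\nu=\langle u\rangle-\mathcal C(u,V)$ and
\begin{align*}
\mathcal F(V)=\langle V\rangle-\ln h-\tfrac12\mathcal C(V,V).
\end{align*}
With (\ref{four1}), this is (\ref{F}). By (\ref{four2}), $\int2\cos j\vartheta\dd M_t$ equals $-\alpha(t)$ for $j=1$, and $(-\alpha(t))^j-(-\alpha(t))^{j-2}$ for $j\ge2$. Summing against (\ref{four1}) and (\ref{four2}) gives (\ref{int1}) and (\ref{int2}). This proves the lemma.

\emph{Further identities.} We record three consequences for later use. First, differentiating (\ref{EL}) in $x$ and integrating against $v\dd\nu$ gives
\begin{align}\label{loop}
\int vV'\dd\nu=\iint\frac{v(x)-v(x')}{x-x'}\dd\nu(x)\dd\nu(x').
\end{align}
With $v=x+s$ and $\ell(x)=x-s(\beta-1)/x$, this reads
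\begin{align}\label{ell}
\sigma-B\int z\dd\nu=\int\ell\dd\nu-(\beta-s).
\end{align}

Second, let a dot denote the derivative in any parameter of $V$. The density vanishes like a square root at $a_\pm$, so its derivative is integrable and has total mass zero. Differentiating (\ref{EL}) and using the same expansion of the logarithm gives the linear response formula \cite{Johansson,ChenLawrence} and the envelope identity
\begin{align}\label{resp}
\int u\dd\dot\nu=-\mathcal C(u,\dot V),\qquad\dot{\mathcal F}=\int\dot V\dd\nu .
\end{align}

Third, introduce
\begin{align*}
r=\frac h{\alpha_0},\qquad\xi_i=\alpha_0\alpha_i,\qquad\gamma=\frac{sd_0}r,\qquad\bar x=\int x\dd\nu,\qquad g=\int\frac{{\rm d}\nu}x ,
\end{align*}
so that $0<\xi_2<\xi_1<\xi_0<1$. The definitions, the relation $s=h(\alpha_1+\alpha_1^{-1}-\alpha_0-\alpha_0^{-1})$ and (\ref{int1}) give
\begin{gather}
d_0=\frac{\beta-1}{r(1-\xi_0)},\qquad\pi_0=r\xi_0d_0,\qquad\frac sr=\frac{(\xi_0-\xi_1)(1-\xi_1)}{\xi_1},\label{rel}\\
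\bar x=r\sum_i\pi_i(1+\xi_0-\xi_i),\qquad g=\frac1r\sum_i\frac{\pi_i}{1-\xi_i}.\label{means}
\end{gather}
For $t\ge0$ and $\xi=\alpha_0\alpha(t)$, the expansions (\ref{four1}) and (\ref{four2}) give
\begin{align}\label{K}
K(t):=\mathcal C\big(\ell,\ln(x+t)\big)=r\xi\Big(1+\frac\gamma{1-\xi}\Big),\qquad
\mathcal C\big(f,\ln(x+t)\big)=-\ln(1-\xi)-\kappa r\xi .
\end{align}
With the support held fixed, $K(t)>0$ and $K'(t)<0$, since $\alpha'(t)<0$.

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

We first take $k=\beta n$ exactly, as (\ref{lue}) permits. Since $W_1$ is scale invariant, in both scenarios we may take $y_i=x_i+s$, where the $x_i$ have the Scenario 1 density.

\emph{Step 1: limit of the moments.} For a continuous potential $V$ of the form (\ref{pot}), it is known \cite[Sec.~5.5]{Hiai} that
\begin{align*}
\frac1{n^2}\ln\int\prod_{i<j}(x_i-x_j)^2\prod_ie^{-nV(x_i)}\dd x_i\to-\mathcal F(V).
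\end{align*}
Thus, for $\sigma,\theta>0$, $b=s+1/\theta$ and $B=\mu+\sigma$,
\begin{align*}
\frac1{n^2}\ln{\rm E}\prod_i\frac{(\theta y_i)^{\sigma n}}{(1+\theta y_i)^{m+\sigma n}}\to\Lambda(\sigma,\theta)=\mu\ln(b-s)-\mathcal F(V)+\mathcal F(V_0).
\end{align*}
Here $m/n$ may be replaced by $\mu$, because the left side is monotone in $m$ and the limit is continuous in $\mu$. The left side is Lipschitz in $\ln\theta$, uniformly in $n$. It is also bounded above by $\min\{\sigma\ln\theta+C,\,-\frac mn\ln(\theta s)\}$ for a constant $C$. Laplace's method therefore applies to the integral in (\ref{mom}) with $u=\sigma n$. Together with Stirling's formula, it gives
\begin{align*}
\frac1{n^2}\ln{\rm E}\,W_1^{-\sigma n^2}\to\Xi(\sigma)=A(\sigma)+\max_{\theta>0}\Lambda(\sigma,\theta),\qquad
A(\sigma)=\int_\mu^{\mu+\sigma}L(u)\dd u-\sigma\ln\frac\sigma e .
\end{align*}

\emph{Step 2: properties of $\Xi$.} By (\ref{resp}), $\theta\,\partial_\theta\Lambda=\sigma-B\int z\dd\nu$. By (\ref{ell}), (\ref{resp}) and (\ref{K}), the derivative of this quantity in $b$ is $-BK'(b)>0$. Hence the maximizer is the unique solution of (\ref{bal}), and $\Xi$ is real-analytic in $(\sigma,\beta,s)$. At the maximizer,
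\begin{align}\label{Xiprime}
-\Xi'(\sigma)=\ln\sigma-L(B)-\int\ln z\dd\nu ,
\end{align}
which by (\ref{bal}) is the right side of (\ref{saddle}).

As $\sigma\downarrow0$, (\ref{bal}) and $z\ge s/b$ force $\theta\to0$. By Lemma \ref{lem:eq}, $\nu$ and its endpoints converge to those of $\nu_0$. Also $z/\theta\to x+s$, so $-\Xi'(\sigma)\to\ln\eta_1$.

For large $\sigma$, note that $A\ge0$, because $A(0+)=0$ and $A'=L(\mu+\sigma)-\ln\sigma>0$. Taking $\theta=\sigma$ and using $\nu_0$ as a trial measure gives
\begin{align*}
\Xi(\sigma)\ge-\frac1s-\mu\int\ln\big(1+\sigma(x+s)\big)\dd\nu_0=-O(\ln\sigma).
\end{align*}
Moreover, $\Xi$ is convex, and $\Xi\le0$ because $W_1\ge1$. Hence $\Xi'(\sigma)\to0$ as $\sigma\to\infty$. Being analytic and not affine, $\Xi$ is strictly convex. Thus $-\Xi'$ decreases strictly from $\ln\eta_1$ to $0$, and (\ref{saddle}) has a unique solution.

\emph{Step 3: the exponent.} We use the one-sided G\"artner--Ellis theorem \cite{Plachky} in the following form. Suppose that $n^{-2}\ln{\rm E}\,e^{\sigma n^2T_n}\to\Xi(\sigma)$ on $(0,\infty)$, with $\Xi$ differentiable and strictly convex, and that $\tau_n\to\Xi'(\sigma)$ for some $\sigma>0$. Then $n^{-2}\ln{\rm Pr}(T_n\ge\tau_n)\to\Xi(\sigma)-\sigma\Xi'(\sigma)$. With $T_n=-\ln W_1$, we obtain
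\begin{align*}
\mathcal E=\max_{\sigma>0}\{-\sigma\ln\eta-\Xi(\sigma)\},
\end{align*}
which is (\ref{E}). It is positive because $\Xi\le0$ and $-\Xi'(0+)>\ln\eta$.

\emph{Step 4: one more signal.} The maximizing $\sigma$ is unique and continuous in $(\beta,s)$. Hence $\mathcal E$ is continuously differentiable on the open set where $\eta<\eta_1$, and we may differentiate at fixed $\sigma$ and $\theta$. By (\ref{resp}),
\begin{align*}
\partial_\beta\mathcal E=L(\beta)-\int\ln x\dd\nu,\qquad\partial_s\mathcal E=\int U'\dd\nu .
\end{align*}
Condition (\ref{bal}) says that $\int(x+s)U'\dd\nu=0$, and (\ref{loop}) with $v=x$ gives $\int xU'\dd\nu=\beta-\bar x$. Hence $s\,\partial_s\mathcal E=\bar x-\beta$. In both scenarios ${\rm d}s/{\rm d}\beta=\kappa s$, which gives the last equality in (\ref{Delta}).

Finally, divide the two functions in (\ref{convex}) by $n^2$ and view them as functions of $k/n$. Near $\beta$, they converge pointwise to differentiable limits. For convex functions, this implies locally uniform convergence, and also convergence of the difference quotients over any intervals shrinking to $\beta$. The first fact extends (\ref{E}) to all sequences with $k/n\to\beta$. The second, applied on $[k/n,(k+1)/n]$, gives the limit in (\ref{Delta}).

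\section{A Path from $\nu_0$ to $\nu$}\label{app:path}

Fix $\beta$, $s$ and the value of $b$ from Theorem \ref{thm:exp}. We now drop the relation $B=\mu+\sigma$ and let $B$ range over $[0,\infty)$, keeping only (\ref{bal}). The expression (\ref{ell}) is nonpositive at $\sigma=0$ and nonnegative at $\sigma=B$, and its derivative in $\sigma$ is $K(s)>0$. So (\ref{bal}) defines a smooth function $\sigma(B)$, with $\sigma(0)=0$ and $\sigma'(B)=K(b)/K(s)$.

The corresponding minimizers $\nu_B$ start at $\nu_0$ and pass through the measure of Theorem \ref{thm:exp}. At $B=0$ we have $d_0=\pi_0=1$ and $r=\beta$. For $B>0$ we have $d_1>0>d_2$ and $d_0=1-d_1+|d_2|$. By (\ref{ell}), along the whole path,
\begin{align}\label{inv}
\bar x-s(\beta-1)g=\beta-s .
\end{align}

Let $Y(B)=\int f\dd\nu_B$, so that $\Delta=Y(B)-Y(0)$ for some $B>0$. Put $\rho=\kappa r$. By (\ref{resp}) and (\ref{K}),
\begin{align*}
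Y'(B)=\frac{K(b)}r\big[\chi(\xi_1)-\chi(\xi_2)\big],\qquad
\chi(\xi)=\frac{(1-\xi)\big(1+\xi\varphi(\xi)-\rho\big)}{1-\xi+\gamma}.
\end{align*}
The numerator of $\chi$ has derivative $\rho-\varphi(\xi)$. Hence $\chi'(\xi)$ has the sign of
\begin{align}\label{S}
S(\xi)=\gamma\big(\rho-\varphi(\xi)\big)+(1-\xi)\big[1-(1-\xi)\varphi(\xi)\big].
\end{align}
If $S$ has a constant strict sign on $(0,\xi_1]$, then $Y'(B)$ has that sign. The power series of $\varphi$ gives, for $0<\xi<1$,
\begin{align}\label{phib}
\frac12<\varphi(\xi)<\frac1{2(1-\xi)},\qquad\varphi(\xi)\le\frac12+\frac\xi{3(1-\xi)},\qquad\varphi'(\xi)\ge\frac1{3(1-\xi)} .
\end{align}

Abbreviate $(\alpha,p,q)=(\alpha_0,\alpha_1,\alpha_2)$, so that $0<q<p<\alpha<1$. For a probability measure $M$ on $[a_-,a_+]$, define $\omega(M)$ by the first equation in
\begin{align*}
\int\frac{{\rm d}M}{x+b}=\frac q{h\,(1-q\,\omega(M))},\qquad\omega=\omega(\nu_B),\qquad\omega_c=\frac{2p+q(1-pq)}{1+pq}.
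\end{align*}

\begin{lemma}\label{lem:path}
The following hold along the path.

(a) $(\beta-1)g\le1$ and $\bar x\le\beta$.

(b) For $B>0$, $1-d_0$ has the same sign as $\omega_c-\omega$. If $d_0=1$, then $\omega\le\max\{\alpha,\,p+q-pq^2\}$.

(c) $0<\pi_0\le1$.

(d) If $B>0$ and $d_0\ge1$, then $r<\beta$.

(e) If $d_0<1$ and $s\ge r$, then $\bar x>r$ and $r(1-\xi_0)g<1$.
\end{lemma}

\begin{proof}
(a) The function $(x+s)U'=Bz-\sigma$ is nondecreasing with mean zero, and $1/(x+s)$ is decreasing. Chebyshev's association inequality gives $\int U'\dd\nu_B\le0$. By (\ref{loop}) with $v=1$, this integral equals $(\beta-1)g-1$. The bound on $\bar x$ then follows from (\ref{inv}).

(b) Since $b-s=h(q+q^{-1}-p-p^{-1})$, condition (\ref{bal}) reads $\sigma/B=q(p+p^{-1}-q-\omega)/(1-q\omega)$. Therefore
\begin{align*}
\frac{d_1}{|d_2|}=\frac{D_1}{D_2},\qquad D_1=(1-q^2)(1+p^2-pq-p\omega),\qquad D_2=(1-p^2)(1-q\omega)>0 .
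\end{align*}
Expanding gives
\begin{align}
D_1-D_2&=(p-q)(1+pq)(\omega_c-\omega),\label{D1}\\
pD_1-qD_2&=(p-q)\big[1-p^2q^2+(p+q)(p-\omega)\big].\label{D2}
\end{align}
The first claim follows from (\ref{D1}), as $1-d_0=d_1-|d_2|$.

For $t\in\{0,s\}$, let $\tilde M_t=(\alpha(t)M_t-qM_b)/(\alpha(t)-q)$. This is the probability measure proportional to $M_t/(x+b)$. By (\ref{int1}), $\omega(M_0)=\alpha$ and $\omega(\tilde M_t)=q+\alpha(t)(1-q^2)$. We can write
\begin{align*}
Q(x)=\frac1x+(d_0-1)\Big(\frac1x-\frac1{x+b}\Big)+d_1\Big(\frac1{x+s}-\frac1{x+b}\Big).
\end{align*}
If $d_0\ge1$, this shows that $\nu_B$ is a convex combination of $M_0$, $\tilde M_0$ and $\tilde M_s$, with $\tilde M_0$ absent when $d_0=1$. Since $\omega(M)$ is an increasing function of $\int{\rm d}M/(x+b)$, the value $\omega$ is at most the largest value among the components. This proves the second claim.

(c) We may assume $B>0$. We have $\pi_0>0$ and $1-\pi_0=h(pd_1-q|d_2|)$, which is positive if $d_0<1$. If $d_0\ge1$, the convex combination above gives $\omega\le1+q-q^2$. The bracket in (\ref{D2}) is then at least $(1-q^2)(1+p^2-p-q)>(1-q^2)(1-p)^2>0$.

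(d) Here $|d_2|\ge d_1>0$, so (\ref{ends}) gives
\begin{align*}
1=h\big[\alpha+(\alpha-q)|d_2|-(\alpha-p)d_1\big]>h\alpha=r\xi_0 .
\end{align*}
Also $r(1-\xi_0)=(\beta-1)/d_0\le\beta-1$. Adding the two inequalities gives $r<\beta$.

(e) By (\ref{rel}), $s\ge r$ implies $\xi_0>2\xi_1$, so $q<p<\alpha/2$ and $p(\alpha-p)>q(\alpha-q)$. Since $d_1>|d_2|$, we get $\pi_1(\xi_0-\xi_1)>|\pi_2|(\xi_0-\xi_2)$. By (\ref{means}) and $\xi_1>\xi_2$,
\begin{align*}
\frac{\bar x}r-1=\sum_{i=1,2}\pi_i(\xi_0-\xi_i)>0,\qquad1-r(1-\xi_0)g=\sum_{i=1,2}\pi_i\frac{\xi_0-\xi_i}{1-\xi_i}>0 .
\end{align*}
This completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

Here $s=N_0$ and $\rho=0$.

\emph{The case $s>\beta$.} We claim that $\gamma>1$ along the path. At $B=0$ we have $\gamma=s/\beta>1$. Suppose that $\gamma=1$, that is $r=sd_0$, at some $B>0$. If $d_0\ge1$, then $r\ge s>\beta$, which contradicts Lemma \ref{lem:path}(d). If $d_0<1$, then $r<s$. In that case (\ref{inv}), Lemma \ref{lem:path}(e) and (\ref{rel}) give
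\begin{align*}
\beta-s=\bar x-s(\beta-1)g>r-sd_0=0,
\end{align*}
again a contradiction. The claim follows by continuity. By (\ref{S}) and (\ref{phib}),
\begin{align*}
S(\xi)<(1-\xi)-\varphi(\xi)\big[1+(1-\xi)^2\big]<-\frac{\xi^2}2<0 .
\end{align*}
Thus $Y$ is strictly decreasing and $\Delta<0$.

\emph{The case $s\le\beta-1$.} At any point where $d_0\le1$, (\ref{rel}) gives $s\le\beta-1\le r(1-\xi_0)$. By the last identity in (\ref{rel}), the inequality $s\le r(1-\xi_0)$ is equivalent to $\xi_0-\xi_1\le\xi_1(1-\xi_1)$. Hence
\begin{align}\label{imp}
d_0\le1\quad\Longrightarrow\quad\gamma\le\frac sr\le(1-\xi_1)^2\quad\text{and}\quad\alpha\le\frac{2p}{1+p^2}<\omega_c .
\end{align}
We claim that $\omega<\omega_c$ along the path. At $B=0$ we have $d_0=1$ and $\omega=\alpha$, so (\ref{imp}) applies. Suppose that $\omega=\omega_c$ at some $B>0$. By Lemma \ref{lem:path}(b), $d_0=1$ and $\omega_c\le\max\{\alpha,p+q-pq^2\}$. This contradicts (\ref{imp}) and the identity
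\begin{align*}
\omega_c-(p+q-pq^2)=\frac{p(1-q^2)(1-pq)}{1+pq}>0 .
\end{align*}
The claim follows by continuity, and so $d_0\le1$ along the path. For $0<\xi\le\xi_1$, (\ref{S}), (\ref{phib}) and (\ref{imp}) now give
\begin{align*}
S(\xi)>\frac{(1-\xi)^2-\gamma}{2(1-\xi)}\ge0 .
\end{align*}
Thus $Y$ is strictly increasing and $\Delta>0$.

For $\eta=\eta_0$, the exponent is differentiable at every $\beta>1$ with derivative $-\Delta$. This gives the statement about maximizers.

\section{Proof of Theorem \ref{thm:two}(i)}\label{app:two}

Here $f(x)=\ln x-x/\beta$ and $\rho=r/\beta$. Since $Y(0)=L(\beta)-1$, a direct calculation gives
\begin{align}\label{gap}
f(\beta-1)-Y(0)=\frac{1-\varphi(1/\beta)}\beta ,
\end{align}
which is nonnegative for $\beta\ge\beta^\star$. We will show that, at every point of the path,
\begin{align}\label{alt}
Y'(B)>0\qquad\text{or}\qquad Y(B)>f(\beta-1).
\end{align}
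It follows that $Y'(B)>0$ whenever $Y(B)\le Y(0)$. Hence $Y(B)>Y(0)$ for all $B>0$, which proves (i).

As $-\ln0.3>0.7+0.7^2$, we have $\varphi(0.7)>1$, and so $1-1/\beta>0.3$. By (\ref{rel}),
\begin{align*}
\frac{\gamma\xi_1}{1-\xi_1}=d_0(\xi_0-\xi_1)\le d_0\xi_0(1-\xi_1).
\end{align*}
Combining this with (\ref{S}) and (\ref{phib}) gives, for $0<\xi\le\xi_1$,
\begin{align}\label{Slow}
S(\xi)>\gamma\Big(\rho-\frac12\Big)-\frac{\gamma\xi}{3(1-\xi)}+\frac{1-\xi}2
\ \ge\ \gamma\Big(\rho-\frac12\Big)+(1-\xi_1)\Big(\frac12-\frac{d_0\xi_0}3\Big).
\end{align}

\emph{Case 1: $\rho\ge1/2$.} By (\ref{rel}) and Lemma \ref{lem:path}(c), $d_0\xi_0=\pi_0/r\le2/\beta<3/2$. So $S>0$ by (\ref{Slow}), and $Y'>0$.

\emph{Case 2: $\rho<1/2$, $d_0<1$ and $s<r$.} Here $\gamma<1$ and $\rho(1-\xi_0)=(1-1/\beta)/d_0>0.3$. Hence $\rho>0.3$ and $\xi_1<\xi_0<0.4$. The right side of (\ref{Slow}) exceeds $-0.2+0.6\cdot\frac{11}{30}=0.02$, so $Y'>0$.

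\emph{Case 3: $\rho<1/2$, and $d_0\ge1$ or $s\ge r$.} Put
\begin{align*}
X_i=\frac1{1-\xi_i},\qquad\bar X=\sum_i\pi_iX_i=rg,\qquad\bar\xi=1-\frac1{\bar X},\qquad\delta=|\pi_2|(X_1-X_2)\ge0 .
\end{align*}
We have $r(1-\xi_0)g\le1$. Indeed, for $d_0\ge1$ this follows from (\ref{rel}) and Lemma \ref{lem:path}(a), and otherwise from Lemma \ref{lem:path}(e). Thus $\bar\xi\le\xi_0$. Since $\pi_1=1-\pi_0+|\pi_2|$, every function $\Omega$ satisfies
\begin{align}\label{split}
\sum_i\pi_i\Omega(X_i)=\pi_0\Omega(X_0)+(1-\pi_0)\Omega(X_1)+|\pi_2|\big[\Omega(X_1)-\Omega(X_2)\big].
\end{align}
In particular $\bar X\ge X_1+\delta>1+\delta$. By Lemma \ref{lem:path}(a), $\rho/\bar X=1/(\beta g)\ge1-1/\beta>0.3$. Consequently,
\begin{align}\label{small}
X_1\le\bar X<\frac53,\qquad\delta<\frac23,\qquad0<\rho\bar\xi<\rho-0.3 .
\end{align}

The function $\Theta(X)=\ln X+\rho/X$ is concave on $[1,\infty)$, because $\rho<1/2$. By (\ref{int2}) and (\ref{means}),
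\begin{align*}
Y=\ln r+\sum_i\pi_i\big[\xi_0(\varphi(\xi_i)-\rho)-\Theta(X_i)\big],\qquad f(1/g)=\ln r-\Theta(\bar X).
\end{align*}
Therefore $Y-f(1/g)=\sum_i\pi_i\Omega(X_i)$, where
\begin{align*}
\Omega(X)=\xi_0\big[\varphi(1-1/X)-\rho\big]+\Theta(\bar X)+\Theta'(\bar X)(X-\bar X)-\Theta(X).
\end{align*}
By concavity and (\ref{phib}), $\Omega(X)\ge\xi_0(\frac12-\rho)$ for $X>1$. For $1<X\le X_1$, we use (\ref{phib}), (\ref{small}) and $\bar\xi\le\xi_0$ to get
\begin{align*}
\Omega'(X)&\ge\frac{\xi_0}{3X}+\Theta'(\bar X)-\Theta'(1)=\frac{\xi_0}{3X}-\bar\xi\,(1-2\rho+\rho\bar\xi)\\
&\ge\xi_0\big[0.2-(0.7-\rho)\big]=-\xi_0\Big(\frac12-\rho\Big).
\end{align*}
Since $0<\pi_0\le1$, (\ref{split}) now gives
\begin{align*}
Y-f(1/g)\ge\xi_0\Big(\frac12-\rho\Big)(1-\delta)>0 .
\end{align*}
Finally, $\beta-1\le1/g=r/\bar X<\beta$, and $f$ increases on $(0,\beta]$. Thus $Y>f(\beta-1)$, which completes the proof of (\ref{alt}).

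\section{Proof of Proposition \ref{prop:long} and Theorem \ref{thm:two}(ii)}\label{app:long}

Let $\nu$ be the measure of Theorem \ref{thm:exp}, and let $C$ denote constants which depend only on $\beta$ and $s$. By (\ref{rel}), $\pi_0=(\beta-1)\xi_0/(1-\xi_0)$, so Lemma \ref{lem:path}(c) gives $\alpha^2=\xi_0\le1/\beta$. This bounds the ratio $a_+/a_-=(1+\alpha)^2/(1-\alpha)^2$. By Lemma \ref{lem:path}(a), $a_-\le\bar x\le\beta$ and $a_+\ge1/g\ge\beta-1$. Hence $\nu$ is supported in $[1/C,C]$ for every $c$. We show next that its variance tends to zero as $c\to0$.

Suppose that $b\le s+1$. Let $x_0\in[a_-,a_+]$ satisfy $z(x_0)=\int z\dd\nu$. By (\ref{bal}) and $B-\sigma=\mu$,
\begin{align*}
(x+s)U'(x)=\mu\,\frac{x-x_0}{x+b}.
\end{align*}
Applying (\ref{loop}) with $v=(x+s)(x-x_0)$ gives $\mu\int\frac{(x-x_0)^2}{x+b}\dd\nu\le C$. So the variance is at most $Cc$.

Suppose that $b>s+1$. Then $1/C\le(\ln z)'\le C$ on the support. The variance is therefore at most $C$ times the Jensen gap $\ln\int z\dd\nu-\int\ln z\dd\nu$. By (\ref{saddle}) and $\ln B>L(B)$, this gap is at most $\ln\eta_0$, which tends to zero with $c$.

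Every limit point of $\nu$ is thus a point mass. By (\ref{inv}), its location solves $x-s(\beta-1)/x=\beta-s$, whose only positive root is $x_\star$. Proposition \ref{prop:long} now follows from (\ref{Delta}).

In Scenario 2, $x_\star\to\beta-1$ as $N_0\to\infty$. The limit in Proposition \ref{prop:long} then tends to the quantity (\ref{gap}), which is negative for $1<\beta<\beta^\star$. This proves Theorem \ref{thm:two}(ii).

\begin{thebibliography}{99}

\bibitem{Mauchly} J. W. Mauchly, ``Significance test for sphericity of a normal $n$-variate distribution,'' \emph{Ann. Math. Statist.}, vol. 11, 1940.

\bibitem{Ramirez} D. Ram\'irez, G. Vazquez-Vilar, R. L\'opez-Valcarce, J. V\'ia, and I. Santamar\'ia, ``Detection of rank-$P$ signals in cognitive radio networks with uncalibrated multiple antennas,'' \emph{IEEE Trans. Signal Process.}, vol. 59, 2011.

\bibitem{Wei} L. Wei and O. Tirkkonen, ``Spectrum sensing in the presence of multiple primary users,'' \emph{IEEE Trans. Commun.}, vol. 60, 2012.

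\bibitem{MLMC} D. Morales-Jimenez, R. H. Y. Louie, M. R. McKay, and Y. Chen, ``Analysis and design of multiple-antenna cognitive radios with multiple primary user signals,'' arXiv:1405.6408, 2014.

\bibitem{Gleser} L. J. Gleser, ``A note on the sphericity test,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.

\bibitem{Carter} E. M. Carter and M. S. Srivastava, ``Monotonicity of the power functions of modified likelihood ratio criterion for the homogeneity of variances and of the sphericity test,'' \emph{J. Multivariate Anal.}, vol. 7, 1977.

\bibitem{Wang} Q. Wang and J. Yao, ``On the sphericity test with large-dimensional observations,'' \emph{Electron. J. Statist.}, vol. 7, 2013.

\bibitem{Han} Q. Han, T. Jiang, and Y. Shen, ``Contiguity under high dimensional Gaussianity with applications to covariance testing,'' arXiv:2101.11086, 2021.

\bibitem{Bianchi} P. Bianchi, M. Debbah, M. Ma\"ida, and J. Najim, ``Performance of statistical tests for single-source detection using random matrix theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

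\bibitem{Boul} A.-A. A. Boulogeorgos, N. D. Chatzidiamantis, and G. K. Karagiannidis, ``Spectrum sensing with multiple primary users over fading channels,'' arXiv:1803.09085.

\bibitem{Kaz} P. Kazakopoulos, P. Mertikopoulos, A. L. Moustakas, and G. Caire, ``Living at the edge: A large deviations approach to the outage MIMO capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{ChenMcKay} Y. Chen and M. R. McKay, ``Coulomb fluid, Painlev\'e transcendents, and the information theory of MIMO systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.

\bibitem{CHM} Y. Chen, N. S. Haq, and M. R. McKay, ``Random matrix models, double-time Painlev\'e equations, and wireless relaying,'' \emph{J. Math. Phys.}, vol. 54, 2013.

\bibitem{Johansson} K. Johansson, ``On fluctuations of eigenvalues of random Hermitian matrices,'' \emph{Duke Math. J.}, vol. 91, 1998.

\bibitem{ChenLawrence} Y. Chen and N. Lawrence, ``On the linear statistics of Hermitian random matrices,'' \emph{J. Phys. A}, vol. 31, 1998.

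\bibitem{James} A. T. James, ``Distributions of matrix variates and latent roots derived from normal samples,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.

\bibitem{Saff} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{Hiai} F. Hiai and D. Petz, \emph{The Semicircle Law, Free Random Variables and Entropy}. Amer. Math. Soc., 2000.

\bibitem{Plachky} D. Plachky and J. Steinebach, ``A theorem about probabilities of large deviations with an application to queuing theory,'' \emph{Period. Math. Hungar.}, vol. 6, 1975.

\end{thebibliography}
\end{document}
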